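# Volatility resonances in a simple model of the continuous double auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the symmetric continuous double auction of Radivojević, Anselmi and Scalas on an unbounded price grid, with each limit order cancelled at a small rate $\theta$. We ask how the long-time diffusion constant $D$ of the price depends on the ratio $\rho>1$ of limit to market orders. The transition at $\rho=n$, where $n\ge2$ is the range of order placement, is the first of an infinite sequence of resonances. At each of them $D=\theta^{3/2+o(1)}$ as $\theta\to0$, whereas $D$ is exponentially small in $1/\theta$ at every other fixed $\rho>1$. Our main result is the profile of the resonances. At distances of order $\sqrt\theta$ from each one, the exponent of $D$ varies continuously over $(1,\infty)$ and is given by a zero of a parabolic cylinder function.

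## Introduction

In a *continuous double auction*, traders who are prepared to wait submit *limit orders*, either to buy (*bids*) or to sell (*asks*). These are stored in a book. Other traders submit *market orders*, which are executed at once against the highest bid or the lowest ask. The price can cross a level only after all the orders stored there have gone, so one expects an abundant supply of limit orders to hold it in place.

Radivojević, Anselmi and Scalas [1] examined this effect in a model where limit orders are placed uniformly within $n$ ticks of the opposite best quote and are never cancelled. The control parameter is the ratio $\rho$ of the rates of limit and market orders. For $\rho<1$ the book is ergodic (see also [2]). For $\rho>1$ orders accumulate. The authors argue that this stabilizes the price, and they find a second transition at $\rho=n$, beyond which only two prices are eventually traded.

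Real orders do not stay in the book forever. If each is cancelled at a small rate, the price diffuses again, and its diffusion constant measures how stable it is. Do more limit orders always make the price more stable, and what remains of the transition at $\rho=n$?

We show that, for $n\ge2$ and small cancellation rates, this transition becomes a spike of volatility, and that infinitely many further spikes lie between $1$ and $n$. We compute the shape of each spike on the logarithmic scale.

## Model

Prices are integers and all orders are for one share. The book is finite, with best bid $b$ and best ask $a>b$. Fix a probability law $k$ on $\{1,\dots,n\}$ with $k(1),k(2)>0$, and put $k=0$ elsewhere. The following events occur independently.

- A bid arrives at price $a-i$, and an ask at price $b+i$, each at rate $\rho k(i)$. We call $i$ the *offset*.
- Market orders of each type arrive at rate $1$ and remove one best order from the opposite side, if there is one.
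- Every stored order is cancelled at rate $\theta>0$.

When a side is empty, its quote keeps its last value until an order arrives on that side. We write $P(t)$ for the price of the last trade.

For uniform $k$ and $\theta=0$ this is the symmetric model of [1], apart from the rule for empty sides and the removal of the bounds on prices. With cancellations it is a model of the type introduced in [3]. A Brownian limit for the price in a closely related model was proved in [4], and the volatility of a reduced model with only two queues was computed in [5]. We are not aware of an earlier result on resonances of the diffusion constant.

Let $K_m$ be the $m\times m$ matrix with entries $K_m(x,y)=k(y-x+1)$. Using the spectral norm, set
$$\rho_m=1/\|K_m\|,\qquad \rho_0=\infty .$$
The matrix $\left(\begin{smallmatrix}0&K_m\\K_m^{\top}&0\end{smallmatrix}\right)$ is irreducible, so by the Perron–Frobenius theorem $\rho_m$ is strictly decreasing. Also $1\ge\|K_m\|\ge \mathbf 1\cdot K_m\mathbf 1/m\to1$, so $\rho_m\downarrow1$. The same theorem and reflection symmetry give positive probability vectors $u,v$ with
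$$\rho_mK_mv=u,\qquad \rho_mK_m^{\top}u=v,\qquad v_i=u_{m+1-i}. \tag{1}$$
Put $s_r=\sum_iu_i^r$ and $c_m=s_2\sqrt{3/(2+s_3)}$. In particular $c_1=1$.

For uniform placement and $m\le n$, the matrix $nK_m$ is the triangular matrix of ones. Its norm is classical and gives
$$\rho_m=2n\sin\frac{\pi}{4m+2}.$$
Thus $\rho_1=n$. For $n=5$, the value simulated in [1], the sequence begins $5,\ 3.090,\ 2.225,\ 1.736,\ 1.423$.

Finally, let $\nu(d)$ be the exponential decay rate of the probability that the Ornstein–Uhlenbeck process $dx=(d-x)\,dt+\sqrt2\,dW$ stays positive. We use the following classical facts (see [6] for this exit problem). The number $\nu(d)$ is the principal Dirichlet eigenvalue of the process on $(0,\infty)$. It is the smallest root $\nu$ of $\mathcal D_\nu(-d)=0$, where $\mathcal D_\nu$ is the parabolic cylinder function. The eigenfunction is positive and grows like $x^{\nu}$. The function $\nu(d)$ decreases continuously from $\infty$ to $0$, with $\nu(-1)=2$ and $\nu(0)=1$.

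## Main results

**Theorem.** *Fix $k$ as above and $m\ge1$. In both cases below, for all sufficiently small $\theta$, $P(t)/\sqrt t$ converges in law as $t\to\infty$ to a centred Gaussian variable. Its variance $D(\rho,\theta)$ does not depend on the initial book.*

**(R)** *If $\rho=\rho_m(1+\delta\sqrt\theta)$ with $\delta\in\mathbb R$ fixed, then*
$$\lim_{\theta\to0}\frac{\log D(\rho,\theta)}{\log\theta}=1+\frac{\nu(c_m\delta)}2 .$$
*In particular, $D(\rho_m,\theta)=\theta^{3/2+o(1)}$.*

**(F)** *If $\rho\in(\rho_m,\rho_{m-1})$ is fixed, then $e^{-C/\theta}\le D(\rho,\theta)\le e^{-c/\theta}$ for some constants $c,C>0$.*

For example, with uniform placement, $n=5$ and small $\theta$, the price is exponentially more volatile at $\rho=5$ than at $\rho=4$ or $\rho=6$. Within a resonance, increasing $\delta$ makes the price more volatile.

This can be compared with [7]. There, simulations and scaling arguments for a model with unbounded placement range give a long-time diffusion constant proportional to $\theta^{3/2}$ at zero tick size. In the present model, with $\rho>1$ fixed, that power occurs exactly at the points $\rho_m$.

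The intuition for (R) is as follows. The quotes are trapped in a window of width $m+1$ and alternate between its two subwindows of width $m$, according to the sign of a slow variable of Ornstein–Uhlenbeck type. The pile of asks at the top has size of order $1/\theta$, and it has a net inflow only while the lower subwindow is in use. Without that inflow, it decays to the size $\theta^{-1/2}$ of its fluctuations in time $\log(1/\theta)/(2\theta)$. The slow variable keeps its sign for that long with probability about $\theta^{\nu/2}$.

The rest of this section proves the theorem. Balance equations for the quotes in a window go back to Luckock [8] and were made rigorous for his model in [9, 10]. Our use of linear functionals of the book follows Swart [10]. A sequence of thresholds for the length of a trap also appears in the stuck walks of [11].

Throughout, $\theta$ is small and the constants $c,C$ do not depend on it. We put
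$$\ell=\log(1/\theta),\qquad T=\ell^2/\theta,\qquad Q^*=e^{\ell^2/4},\qquad \nu=\nu(c_m\delta).$$
We set $w=m+1$ in case (R) and $w=m$ in case (F). A probability is *negligible* if it is $o(\theta^r)$ for every $r$.

### The book inside a window

Let $B_x$ be the number of bids at prices $\ge x$, $A_y$ the number of asks at prices $\le y$, and $Q$ the total number of orders. When both sides are nonempty, the generator $\mathcal L$ satisfies
$$\begin{aligned}\mathcal LB_x&=\mathbf 1\{B_x=0\}+\rho\sum_yk(y-x+1)\mathbf 1\{A_y=0\}-1-\theta B_x,\\ \mathcal LA_y&=\mathbf 1\{A_y=0\}+\rho\sum_xk(y-x+1)\mathbf 1\{B_x=0\}-1-\theta A_y.\end{aligned}\tag{2}$$

The window $[L,L+j]$ *holds* if $B_L>0$ and $A_{L+j}>0$. It *fails* when this ceases to be true. Its *interior* is the vector $Z=(B_x;A_x)_{L<x<L+j}$. Let $\chi(Z)$ be the indicator vector of the zero coordinates of $Z$. While the window holds, (2) reads
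$$\mathcal LZ=R_{j-1}\chi(Z)-\mathbf 1-\theta Z,\qquad R_i=\begin{pmatrix}I&\rho K_i\\ \rho K_i^{\top}&I\end{pmatrix}.\tag{3}$$

The *chain pinned to $[0,j]$* records only the orders at prices $0,\dots,j$. It sets $b=0$ when $B_1=0$, and $a=j$ when $A_{j-1}=0$. Market orders are always executed, so the numbers of bids at $0$ and of asks at $j$ may become negative. A negative number $-r$ increases by one at rate $\theta r$. This chain agrees with the auction up to and including the failure of $[0,j]$. It satisfies (2) at all times, with the indicators for $B_x$, $x\le0$, and $A_y$, $y\ge j$, deleted. For this chain, $Q$ is the sum of the absolute values of the numbers of orders at each price.

In both processes, $Q$ is dominated by an $M/M/\infty$ queue with arrival rate $2\rho+2$ and service rate $\theta$. Hence, if $Q_0\le C/\theta$, the event $\mathcal Q$ that $Q\le C'/\theta$ up to time $e^{c/\theta}$ has probability at least $1-e^{-c/\theta}$.

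If $V$ is a linear functional of a pinned chain and $\mathcal LV=g-\theta V$, then
$$V_t=e^{-\theta t}V_0+\int_0^te^{-\theta(t-s)}g_s\,ds+\xi_t,\qquad \xi_t=\int_0^te^{-\theta(t-s)}d\mathcal M_s .\tag{4}$$
The martingale $\mathcal M$ has bounded jumps, which occur at rate at most $C(1+\theta Q)$. Bernstein's inequality for martingales gives, for $1\le t\le e^{c/\theta}$,
$$\mathbb P\Big(\mathcal Q,\ \sup_{t-1\le s\le t}|\xi_s|\ge z\Big)\le2\exp\Big(-\frac{cz^2}{z+\min(t,1/\theta)}\Big).\tag{5}$$

In both cases of the theorem, $\rho$ stays below and away from $\rho_{m-1}$. Write $R=R_{m-1}$ and $p=R^{-1}\mathbf 1$. For $m=1$ these objects are empty, and the norms below are zero.

**Lemma 1.** *The matrix $R$ is positive definite, the diagonal blocks of $R^{-1}$ have nonnegative entries, and $p$ has positive entries. There are laws $\beta$ for $b$ and $\alpha$ for $a$ in the window $[0,m]$ under which $\chi(Z)$ has mean $p$. If $\rho=\rho_m$, then $\beta_{i-1}=u_i$ and $\alpha_i=v_i$. If $\rho>\rho_m$, then*
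$$\gamma:=\rho\sum_ik(i)\sum_{y\ge i}\alpha_y-1>0 .$$

*Proof.* Put $K=K_{m-1}$. Since $\rho\|K\|<1$, the matrix $R$ is positive definite. The diagonal blocks of its inverse are the geometric series in $\rho^2KK^\top$ and $\rho^2K^\top K$.

Fix $\beta_0=\alpha_m>0$ and consider, for $1\le x,y\le m-1$, the equations
$$\beta_x=\rho\sum_{y'=1}^mk(y'-x)\alpha_{y'},\qquad \alpha_y=\rho\sum_{x'=0}^{m-1}k(y-x')\beta_{x'} .$$
The matrix acting on the unknowns has norm at most $\rho\|K\|<1$. So the solution is unique and nonnegative, and $\alpha_y=\beta_{m-y}$ by symmetry. Normalize both vectors to have sum one. At $\rho=\rho_m$ they equal $u$ and $v$, by (1).

The mean of $\chi(Z)$ has the positive coordinates $\sum_{x'<x}\beta_{x'}$ and $\sum_{y'>y}\alpha_{y'}$. Summing the first equation over prices $\ge x$ and the second over prices $\le y$ shows that $R$ maps this mean to $\mathbf 1$.

Summing over prices $\ge0$ gives $\gamma=\rho\sum_yk(y)\alpha_y-\beta_0$, so $\rho K_m\alpha-\beta=(\gamma,0,\dots,0)$. Take the scalar product with $u$ and use $v\cdot\alpha=u\cdot\beta$. This yields $\gamma u_1=(\rho/\rho_m-1)\,u\cdot\beta$. ∎

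Let $Z^L$ be the interior of $[L,L+m]$, and put
$$\|Z\|=(Z\cdot R^{-1}Z)^{1/2},\qquad U=\min_L\|Z^L\| .$$
Here $L$ ranges over $\mathbb Z$ for the auction, over $\{0\}$ for the chain pinned to $[0,m]$, and over $\{0,1\}$ for the chain pinned to $[0,m+1]$. The next lemma shows that some window of width $m$ is typically almost empty inside.

**Lemma 2.** *For some constant $\eta>0$, all three processes satisfy $\mathcal Le^{\eta U}\le C-ce^{\eta U}$.*

*Proof.* If $U>0$, we claim that some minimizing window contains the quotes. In the auction, $U>0$ implies that both sides are nonempty. Let $L$ be a minimizer with $b<L$. Then $Z^{L-1}$ and $Z^L$ have no bid part, and the ask part of $Z^{L-1}$ is coordinatewise no larger. By Lemma 1, $L-1$ is also a minimizer. Continue until $L=b$. The bid part still vanishes, so $U>0$ forces $a<L+m$. The case $a>L+m$ is symmetric, which proves the claim.

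Let $Z$ be the interior of this window. Since $Z\cdot\chi(Z)=0$, equation (3) gives
$$\nabla\|Z\|\cdot\mathcal LZ=-\frac{p\cdot Z}{\|Z\|}-\theta\|Z\|\le-c(1+\theta\|Z\|).$$
The jumps of $Z$ are bounded and have total rate at most $C(1+\theta\|Z\|)$. For large $\|Z\|$, Taylor's formula gives
$$\mathcal Le^{\eta\|Z\|}\le e^{\eta\|Z\|}(1+\theta\|Z\|)\big(-c\eta+C\eta^2+C\eta/\|Z\|\big).$$
Now $U\le\|Z\|$ in every state, with equality in the present one, so $\mathcal Le^{\eta U}\le\mathcal Le^{\eta\|Z\|}$. Taking $\eta$ small settles large $U$. For bounded $U$, the same comparison with any minimizer gives $\mathcal Le^{\eta U}\le C$. ∎

By optional stopping, there is a constant $C_0$ such that the hitting time $\tau_0$ of $\{U\le C_0\}$ satisfies $\mathbb Ee^{c\tau_0}\le e^{\eta U_0}$. Moreover,
$$\mathbb P\Big(\sup_{s\le r\le s+t}U_r\ge z\Big)\le C\big(e^{\eta U_0-cs}+1+t\big)e^{-\eta z}.\tag{6}$$

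An almost empty window can be emptied at little cost.

**Lemma 3.** *Fix $j,h\ge1$ and suppose that $B_{L+1}+A_{L+j-1}\le z$, where $z\ge2$. With probability at least $z^{-Cz}$, the auction reaches within unit time a state with $a-b=j$ and at least $h$ orders at each quote. If there is initially a bid at price $L$, we may also require $b=L$.*

*Proof.* We prescribe each incoming order as a function of the state just before its arrival. First use at most $z$ market orders to make $B_{L+1}=A_{L+j-1}=0$. If only asks remain, use the mirror image of what follows. Otherwise no ask lies below $b+j$, and we proceed in three stages.

1. Submit one ask at offset $1$ ($h$ of them if $j=1$), and then $h$ bids at offset $1$.
2. For $i=2,\dots,j$, submit an ask at offset $2$ ($h$ of them if $i=j$), then a market buy, and then, if $i<j$, a bid at offset $1$.
3. If $j>2$, submit $j-2$ market sells.

This uses at most $J\le z+C$ orders. It produces the required state provided that the new orders, and the bid at $L$ if there is one, are not cancelled. Other cancellations do no harm. At least $J$ orders arrive in unit time with probability at least $c/J!$. They are of the prescribed kinds, and the required orders survive, with probability at least $c^{J}$. ∎

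### The slow variable

In this subsection we are in case (R) and work with the chain pinned to $[0,m+1]$. Define
$$X=\sum_{i=1}^m(u_iB_i-v_iA_i),\qquad Y=\sum_{i=1}^m(v_iA_{i+1}-u_iB_{i+1}).$$
Let $Y'$ be the image of $Y$ under the reflection $x\mapsto m+1-x$, which exchanges bids and asks. When the window fails, $\min(Y,Y')\le0$.

Equations (1) and (2) give
$$\mathcal LX=\delta\sqrt\theta\,\phi-\theta X,\qquad \mathcal LY=\kappa\mathbf 1\{b=0\}+\delta\sqrt\theta\,\psi-\theta Y.\tag{7}$$
Here $\phi=\sum_i\big(v_i\mathbf 1\{a>i\}-u_i\mathbf 1\{b<i\}\big)$, and $-\psi$ is the same expression with $i+1$ in place of $i$ inside the indicators. The constant $\kappa=\rho\sum_iv_ik(i+1)$ is positive because $k(2)>0$.

If $X\ge0$ then $v_mA_m\le B_1$. Considering the two possible minimizers in the definition of $U$, we get
$$X\ge0\ \Longrightarrow\ \|Z^1\|\le CU,\quad X=u_1B_1+O(U),\quad Y=u_1A_{m+1}+O(U).\tag{8}$$
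Moreover, $X>0$ implies $b\ge1$. The mirror statements hold for the opposite sign. In particular, the interior of $[0,m+1]$ contains at most $C(|X|+U)$ orders.

**Lemma 4.** *Let $\theta\to0$ and $H\to\infty$ with $\theta H\to\vartheta\in[0,1]$. Take initial states with $U_0\le H^{1/4}$ and $X_0/\sqrt H\to x_0$. Then, as processes,*
$$\Big(\frac{X_{Ht}}{\sqrt H},\ \frac1H\int_0^{Ht}\mathbf 1\{b_s=0\}\,ds\Big)\Rightarrow\Big(x_t,\ u_1\int_0^t\mathbf 1\{x_s<0\}\,ds\Big),$$
*where*
$$dx=\big(\sqrt\vartheta\,\delta s_2\operatorname{sgn}x-\vartheta x\big)dt+\sigma\,dW,\qquad\sigma^2=\tfrac23(2+s_3).\tag{9}$$
*Suppose also that $H=1/\theta$, $x_0>1/2$, and $\sqrt\theta\,Y_0$ converges. Then, until its first coordinate falls to $1/2$, the pair $\sqrt\theta\,(X,Y)_{t/\theta}$ converges to a planar Ornstein–Uhlenbeck process with nondegenerate noise.*

*Proof.* By (6), $U=O(H^{1/4})$ up to time $Ht$, with probability tending to one. While $X/\sqrt H$ is bounded, the cancellations that affect $X$ therefore have rate $o(1)$.

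The rate of quadratic variation of $X$ is then bounded above. It is also bounded below: a market order changes $X$ if the interior is occupied, and a limit order at offset $1$ does so if it is empty. Together with (7), this shows that the rescaled process is tight. Each limit $x$ is a continuous semimartingale with $d\langle x\rangle\ge c\,dt$. By the occupation time formula, $x$ spends zero time at $0$.

Pass to an almost surely convergent representation, and take a compact time interval on which $x>0$. The quotes then lie in $[1,m+1]$, so
$$\mathcal L(R^{-1}Z^1)=\chi(Z^1)-p-\theta R^{-1}Z^1 .$$
By (8), $Z^1=O(H^{1/4})$, and its martingale part is $o(H)$. Hence the time average of $\chi(Z^1)-p$ tends to zero. By Lemma 1, the fractions of time with $b=i$ and with $a=i+1$ tend to $u_i$ and $v_i$.

The function $\phi$ and, apart from cancellations, the rate of quadratic variation are each the sum of a function of $b$ and a function of $a$. So these marginal fractions determine their averages. The average of $\phi$ is
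$$\sum_{i\le j}v_iv_j-\sum_{j<i}u_iu_j=s_2 .$$

Put $F_i=u_1+\dots+u_i$. By (1), bids at price $i$ arrive at mean rate $u_i$ and are executed at the same rate. Each has weight $F_i$ in $X$. The same rates apply to asks at price $m+2-i$, which have weight $-F_{i-1}$. The mean rate of quadratic variation is therefore
$$2\sum_iu_i(F_i^2+F_{i-1}^2)=\tfrac43\sum_i(F_i^3-F_{i-1}^3)+\tfrac23\sum_iu_i^3=\sigma^2 .$$

On intervals where $x<0$ the mirror computation applies, and $b=0$ for a fraction $u_1$ of the time. Thus $x$ solves (9), whose solution is unique in law by Girsanov's theorem.

The same averaging applies to $(X,Y)$ while $X>0$. Executions at prices $1$ and $m+1$ have positive mean rates, and they move the pair by $(-u_1,0)$ and $(0,-u_1)$. So the limiting covariance is nondegenerate. ∎

For $\vartheta=1$, the process $\sqrt2\,x/\sigma$ on the positive half-line is the one that defines $\nu=\nu(c_m\delta)$. Since Lemma 4 allows arbitrary sequences of initial states, the bounds we derive from it are uniform over compact sets of rescaled initial values.

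### How long a window holds

Call the book *anchored at $L$* if $b=L$, $a=L+w$, and there are at least $h$ orders at each quote. Let $\mathbb P_*$ refer to the initial book with exactly $h$ bids at $0$ and $h$ asks at $w$. Let $\zeta$ be the failure time of $[0,w]$.

**Lemma 5.** *The constant $h$ can be chosen so that $\mathbb P_*(\zeta>T)\ge\theta^{o(1)}$. In case (F),*
$$\mathbb P_*(T<\zeta\le e^{c/\theta})\le e^{-c/\theta}.$$
*In case (R), for $T\le t\le\theta^{-2}$, the pinned chain satisfies*
$$\mathbb P_*\big(\min(Y_s,Y'_s)\le\theta^{-1/2}\text{ for some }s\in[T,t]\big)\le t\,\theta^{1+\nu/2-o(1)},$$
*and the same bound holds for $\mathbb P_*(T<\zeta\le t)$.*

*Proof in case (F).* In the pinned chain, $\mathcal LB_0=g\cdot\chi(Z)+\rho k(1)-1-\theta B_0$ for a constant vector $g$. By (3) and Lemma 1, the functional $V=B_0-g\cdot R^{-1}Z$ satisfies $\mathcal LV=\gamma-\theta V$ with $\gamma>0$.

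If $B_0=0$ at time $t$, then $V_t\le CU_t$. By (4), this forces $|\xi_t|+CU_t\ge c(h+\min(t,1/\theta))$. The ask side is symmetric. Hence (5) and (6) give
$$\mathbb P_*(\mathcal Q,\ t-1\le\zeta\le t)\le Ce^{-c(h+\min(t,1/\theta))},$$
with constants independent of $h\le1/\theta$. Sum over $t$ and take $h$ large.

*Proof in case (R).* We work with the pinned chain and proceed in three steps.

*Step 1: one block.* Divide time into blocks of length $1/\theta$. Call a block *dry* if $b=0$ for a total time of at most $1/(\ell\theta)$ within it. Fix $\varepsilon\in(0,\nu)$ and an even integer $q>\nu$. Put $\mathcal A=\frac12\sigma^2\partial_x^2+(\delta s_2-x)\partial_x$.

Let $g$ be the principal Dirichlet eigenfunction of $-\mathcal A$ on a half-line slightly larger than $(0,\infty)$, chosen so that its eigenvalue exceeds $\nu-\varepsilon/2$. We have $\mathcal Ax^q\le-\nu x^q$ for large $x$, and $g>0$ on $[0,\infty)$. So for a large constant $C_1$, the function $f(x)=C_1g(|x|)+x^q$ satisfies $\mathcal Af\le-(\nu-\varepsilon/2)f$ on $(0,\infty)$. It is continuous and positive, and $f(x)\sim x^q$ at infinity.

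We claim that, for small $\theta$ and all states with $Q\le C/\theta$ and $U\le\theta^{-1/4}$,
$$\mathbb E\big[f(\sqrt\theta X_{1/\theta});\ \text{the first block is dry}\big]\le e^{-(\nu-\varepsilon)}f(\sqrt\theta X_0).\tag{10}$$
By (4) and (7), the variable $\sqrt\theta(X_{1/\theta}-e^{-1}X_0)$ has bounded moments of all orders. Suppose (10) fails along a sequence $\theta\to0$. Passing to a subsequence, there are two possibilities.

If $|\sqrt\theta X_0|\to\infty$, then $\mathbb Ef(\sqrt\theta X_{1/\theta})/f(\sqrt\theta X_0)\to e^{-q}$, a contradiction. If $\sqrt\theta X_0\to x_0$, then Lemma 4 and uniform integrability bound the upper limit of the left side of (10) by $\mathbb E[f(x_1);\,x\ge0\text{ on }[0,1]]$. The diffusion becomes negative as soon as it hits zero, so this is at most $e^{-(\nu-\varepsilon/2)}f(x_0)$. This is again a contradiction.

*Step 2: many blocks.* Call a state *mild* if
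$$Q\le C/\theta,\qquad U\le\theta^{-1/5},\qquad |X|\le\ell\theta^{-1/2},\qquad Y,Y'\ge0 .$$
Start from a mild state. By (4)–(6), outside a negligible event the following bounds hold up to time $\theta^{-2}$: $Q\le C'/\theta$, $U\le U_0+\ell^2$, $|X|\le C\ell\theta^{-1/2}$, and the noise terms $\xi$ of $Y$ and $Y'$ are at most $\ell\theta^{-1/2}$ in absolute value.

Fix $\omega\in(0,1/2)$. Suppose these bounds hold and $Y_s\le\theta^{-1/2}$ at some time $s\ge\omega\ell/\theta$. By (4) and (7),
$$\kappa\theta^{\omega}\int_{s-\omega\ell/\theta}^s\mathbf 1\{b_r=0\}\,dr\le C\ell\theta^{-1/2}.$$
The integral is then less than $1/(\ell\theta)$, so at least $\omega\ell-2$ consecutive blocks are dry. Iterating (10), a given such run occurs together with the above bounds with probability at most $C\ell^q\theta^{\omega(\nu-\varepsilon)}$. Sum over its position and use symmetry. Since $\varepsilon$ is arbitrary,
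$$\mathbb P\big(\min(Y_s,Y'_s)\le\theta^{-1/2}\text{ for some }s\in[\omega\ell/\theta,t]\big)\le t\,\theta^{1+\omega\nu-o(1)}.\tag{11}$$
The initial state of $\mathbb P_*$ is mild. Letting $\omega\uparrow1/2$ proves the stated upper bounds.

*Step 3: growth of the piles.* Call a state *$H$-good* if the window holds and
$$Y,Y'\ge H^{2/3},\qquad |X|\le H^{2/5},\qquad U\le H^{1/8},\qquad Q\le H .$$
Run such a state for time $H\le1/\theta$. In (4), the noise and the contribution of $\psi$ are $O(\sqrt H)$ in probability, so $Y$ and $Y'$ stay positive. Lemma 4 applies with $x_0=0$, and the limit almost surely spends positive time on each side of zero. Hence $Y_H$ and $Y'_H$ are of order $H$, while $X_H=O(\sqrt H)$, $Q_H=O(H)$ and $U_H\le2H^{1/8}$, all in probability as $H\to\infty$.

There is therefore a large constant $H_*$ with the following property. For $H_*\le H\le1/\theta$, with probability at least $1/2$, the window survives for time $H$ and the final state is $H^{4/3}$-good. For $H=1/\theta$ we may also require the final state to be mild.

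Use the scales $\theta^{-(3/4)^i}$, $i\ge0$, in increasing order, beginning with one in $[H_*,H_*^{4/3}]$. With $h=\lfloor H_*/2\rfloor$, the initial state has $X=U=0$ and $Y=Y'=u_1h$, so it is good for the first scale. There are $O(\log\ell)$ scales. Thus, with probability at least $\ell^{-C}$, we reach a mild state with $Y,Y'\ge\theta^{-8/9}$ without failure.

For a further time $\ell/(3\theta)$, equation (4) gives $Y,Y'\ge\theta^{-5/9}-C\ell\theta^{-1/2}>0$ outside a negligible event. After that, (11) with $\omega=1/3$ shows that failure within time $T$ has probability $o(1)$. ∎

Let $\pi$ be the law of the whole book at time $T$ under $\mathbb P_*(\,\cdot\mid\zeta>T)$. It is invariant under the reflection $x\mapsto w-x$. The conditioning multiplies probabilities by at most $\theta^{-o(1)}$.

### How a window moves

We first record a relaxation property in case (R). Start the chain pinned to $[0,m+1]$ with $Q\le2Q^*$ and $U\le\ell^2$. Since $\mathbb EQ_t\le2Q^*e^{-\theta t}+C/\theta$, equation (4) gives $\mathbb EX_{T/2}^2\le C/\theta$. Put $t_0=T/2+1/\theta$. By (6) and Lemma 4,
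$$\mathbb P(b_t=0\text{ for some }t\le t_0)\ge c,\qquad \mathbb P\big(\sqrt\theta X_{t_0}\in[1,2]\big)\ge c.\tag{12}$$

**Lemma 6.** *In case (R), suppose that the window $[1,m+1]$ holds. Put $z=\lceil\ell^3\rceil$ and $\Lambda=\min(B_1,A_{m+1})$.*

*(a) Suppose that either $Z^1=0$ and $\Lambda\le z$, or $\|Z^1\|\le C\ell^2$ and $\Lambda=z$. With probability $1-o(1)$, the window fails within time $\ell^9$, and $\|Z^1\|\le\sqrt\ell$ at that moment.*

*(b) Suppose that $Z^1=0$ and $Q\le2Q^*$. With probability at least $c$, the window fails within time $T$, and $\|Z^1\|\le\sqrt\ell$ at that moment.*

*Proof.* (a) By reflection, assume $B_1\le z$. Then $X=O(\ell^3)$, so Lemma 4 applies with $H=\ell^9$ and $x_0=0$. With probability $1-o(1)$, the chain pinned to $[0,m+1]$ visits $b=0$ by time $\ell^9$. The window $[1,m+1]$ has then failed.

To control $Z^1$, apply (6) to the chain pinned to $[1,m+1]$. In the first case, $\|Z^1\|\le\sqrt\ell$ throughout $[0,\ell^9]$ with probability $1-o(1)$. In the second case the same holds on $[\ell^{5/2},\ell^9]$. In that case failure before $\ell^{5/2}$ has probability $o(1)$, since it needs $z$ removals on one side, each at rate at most $1+\theta z\le2$.

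(b) By (12), $\Lambda\le z$ at some time before $t_0$ with probability at least $c$. By (6), outside a negligible event, (a) applies at the first such time. ∎

**Lemma 7.** *Let $\tau_1$ be the first time at which the book is anchored at some $L\ne0$. Then $\mathbb P_\pi(\tau_1\le T)$ is at least $\theta^{\nu/2+o(1)}$ in case (R), and at least $e^{-C/\theta}$ in case (F).*

*Proof.* In case (F), $Q\le C/\theta$ with $\pi$-probability at least $1/2$. With probability at least $e^{-C'/\theta}$, no limit order arrives for a time $1/\theta$ and market orders empty the book. An ask at offset $1$ or $2$, followed by a bid at offset $1$, then puts a bid at a price $L\ne0$. Lemma 3 completes this case.

In case (R), follow the pinned chain. Outside a negligible event, $Q\le C/\theta$ and $U\le\ell^2$ up to time $T$. Such an event does not affect the polynomial lower bound below. By (12) and Lemma 5, with probability at least $c$, the window has held until $t_0$ and
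$$\sqrt\theta X_{t_0}\in[1,2],\qquad\theta^{-1/2}<Y_{t_0}\le C/\theta .$$

Fix $\varepsilon>0$ and consider (9) with $\vartheta=1$. By the eigenfunction expansion of the killed process, there are a large $S$ and a small $\varepsilon'>0$ such that
$$\inf_{x_0\in[1,2]}\mathbb P\big(x>\varepsilon'\text{ on }[0,S],\ x_S\in(1,2)\big)\ge3e^{-(\nu+\varepsilon)S}.$$
Now take a stretch of time of length $S/\theta$ that starts with $\sqrt\theta X\in[1,2]$. With probability at least $e^{-(\nu+\varepsilon)S}$, the process $\sqrt\theta X$ stays above $\varepsilon'$, it ends in $[1,2]$, and
$$Y_{\rm end}\le e^{-S}Y_{\rm start}+C_S\,\theta^{-1/2}.$$
The statement about $X$ follows from Lemma 4. The bound on $Y$ follows from (4) and Chebyshev's inequality for a large constant $C_S$, because the $\kappa$ term in (7) vanishes while $X>0$.

After $\lceil\ell/(2S)\rceil$ such stretches, $Y\le C\theta^{-1/2}$. If $Y$ is still positive, the last part of Lemma 4 gives probability at least $c$ that it reaches $(-\infty,0]$ within time $1/\theta$, while $\sqrt\theta X$ stays above $1/2$. The whole scenario has probability at least $c\,\theta^{(\nu+\varepsilon)/2}$.

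In this scenario, (8) shows that $B_1\ge c\theta^{-1/2}$ throughout, while $A_{m+1}$ falls from at least $c\theta^{-1/2}$ to $O(\ell^2)$. Stop when $A_{m+1}$ first equals $\lceil\ell^3\rceil$. Until then the pinned chain agrees with the auction, and Lemma 6(a) now applies. With probability $1-o(1)$, $B_1$ remains larger than $\ell$ for a further time $\ell^9$. So, with probability $1-o(1)$, we reach a state with $A_{m+1}=0$, $B_2\le C\sqrt\ell$, and a bid at price $1$.

Lemma 3 then anchors the book at $1$ with probability at least $e^{-C\sqrt\ell\log\ell}=\theta^{o(1)}$. The total time is $T/2+O(\ell/\theta)\le T$, and $\varepsilon$ was arbitrary. ∎

### Proof of the theorem

It remains to pass from single moves of the window to the diffusion constant. We do this by regeneration, in the spirit of [12].

*Trials.* Suppose that the book is anchored at $L$ at a stopping time. Select $h$ orders at each quote and call all the other stored orders *old*. At each price, execute old orders last. This does not change the law of the book.

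The orders that are not old evolve as a copy of $\mathbb P_*$ shifted by $L$, until the window of that copy fails. Meanwhile the old orders have no influence and are cancelled independently. A *trial* runs until that failure or for time $T$, whichever comes first. It *succeeds* if the window of the copy holds for time $T$ and all old orders have gone.

If $Q\le2Q^*$ at the start, the probability of success is at least
$$\mathbb P_*(\zeta>T)\,(1-e^{-\ell^2})^{2Q^*}\ge\theta^{o(1)}.$$
Given success and the history before the trial, the final book has law $\pi$ shifted by $L$.

*Attempts.* From any state, an *attempt* consists of three steps.

1. Wait one unit of time, and then until $U\le C_0$.
2. In case (R) only, wait at most one unit for a state with both sides nonempty and $a-b=m$. If one occurs, wait at most $T$ for the window between these quotes to fail.
3. Wait at most one unit for the book to be anchored. If it is, run a trial.

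Let $Q_i$ be the number of orders at the end of step 1 of attempt $i$, and let $\mathcal F_i$ be the history at that time. If $Q_i\le Q^*$, then $Q\le2Q^*$ during the attempt, outside a negligible event. By Lemmas 3 and 6(b), the attempt then ends in a successful trial with conditional probability at least some $q_0=\theta^{o(1)}$.

Start from $\pi$ and make successive attempts. Let $G$ be the index of the first success, $\tau$ the time at which it ends, and $\Delta$ its anchor. Let $M$ be the maximum of $w$, $|a_t|$ and $|b_t|$ over $t\le\tau$. We claim that, for every fixed $r\ge1$,
$$\tau\ge T,\qquad\|\tau\|_{L^r}\le\theta^{-1-o(1)},\qquad\|M\|_{L^r}\le\theta^{-o(1)}.\tag{13}$$

Steps 2 and 3 last at most $2T+2$. By Lemma 2, $\mathbb Ee^{\eta U}\le CT$ at the start of every attempt, including the first. So the duration of step 1 has $L^r$ norm $O(\ell)$, and that of an attempt has $L^r$ norm $O(T)$.

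Next consider the running maximum that defines $M$. Under $\pi$ all orders lie within $n$ of $[0,w]$, and each new order lies within $n$ of a quote. So the maximum grows by at most $n$ at each change of the quotes. These changes occur at rate at most $2\rho+2+2\theta$. During a trial, or the long wait in step 2, the maximum can grow only at the last instant. Its increase during one attempt therefore has $L^r$ norm $O(\ell)$.

To bound $G$, note that $\mathbb E[Q_{i+1}\mid\mathcal F_i]\le e^{-\theta}Q_i+CT$. Hence $\mathbb EQ_i\le\theta^{-3}$ and
$$\mathbb P(G>i)\le(1-q_0)^i+i\theta^{-3}/Q^* .$$
Put $\Psi_i=1+Q_i/Q^*$. Treating $Q_i\le Q^*$ and $Q_i>Q^*$ separately, we find
$$\mathbb E[\Psi_{i+1};\text{ attempt }i\text{ fails}\mid\mathcal F_i]\le(1-\theta/4)\Psi_i .$$
So also $\mathbb P(G>i)\le2(1-\theta/4)^i$. Using the first bound for $i\le\theta^{-2}$ and the second beyond, we obtain $\sum_i\mathbb P(G\ge i)^{1/(2r)}\le\theta^{-o(1)}$. The inequalities of Minkowski and Hölder now give (13). The estimate for $\Psi_i$ also shows that a success occurs almost surely from any finite book.

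*The central limit theorem.* Restart the procedure after each success, measuring prices from the new anchor. The triple $(\tau,\Delta,M)$ is fixed by the history before the successful trial, so successive triples are independent and identically distributed.

By the law of large numbers, the mid-price has velocity $\mathbb E\Delta/\mathbb E\tau$. The symmetry of $\pi$ forces $\mathbb E\Delta=0$. Since $M$ has all moments, the central limit theorem for renewal reward processes applies to the quotes, with
$$D=\mathbb E\Delta^2/\mathbb E\tau .\tag{14}$$
A trade occurs in each unit of time with conditional probability at least $c$. The time since the last trade is therefore tight, and $P(t)$ has the same limit.

*Upper bounds.* If $\Delta\ne0$, the window $[0,w]$ has failed before $\tau$. Thus, for every $t$,
$$\mathbb P(\Delta\ne0)\le\frac{\mathbb P_*(T<\zeta\le T+t)}{\mathbb P_*(\zeta>T)}+\mathbb P(\tau>t).$$
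Since $|\Delta|\le M$, equations (13) and (14) and Hölder's inequality give $D\le\theta^{1-o(1)}\,\mathbb P(\Delta\ne0)^{1-\varepsilon}$ for each small $\varepsilon>0$.

In case (R), take $t=\theta^{-1-\varepsilon}$. Then $\mathbb P(\tau>t)$ is negligible, and Lemma 5 gives $\mathbb P(\Delta\ne0)\le\theta^{\nu/2-\varepsilon-o(1)}$. Letting $\varepsilon\downarrow0$ yields $D\le\theta^{1+\nu/2-o(1)}$. In case (F), take $t=e^{c/\theta}-T$ with $c$ from Lemma 5. This yields $D\le e^{-c'/\theta}$.

*Lower bounds.* Modify each cycle as follows. First wait until $\min(\tau_1,T)$, and run a trial if $\tau_1\le T$. If this brings no success, continue with attempts as before.

The extra phase lasts at most $2T$. The bound on $\tau$ in (13) is unchanged, and $M$ still has all moments. So (14) holds for the modified cycles, with the same $D$, because $D$ is the limiting variance of the price. By a Poisson tail bound, $Q$ exceeds $2Q^*$ before time $T$ with probability at most $e^{-Q^*}$. Hence
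$$D\ge\theta^{1+o(1)}\big(\mathbb P_\pi(\tau_1\le T)-e^{-Q^*}\big).$$
Lemma 7 gives the lower bound in both cases. ∎

## Conclusions

When cancellations are rare, the stabilizing effect of limit orders in this model is not monotone. For fixed $\rho>1$, the diffusion constant of the price is exponentially small in $1/\theta$ except at the points $\rho_1>\rho_2>\cdots$, where it is $\theta^{3/2+o(1)}$. For uniform placement, the first of these points is the transition $\rho=n$ found in [1]. On the scale $\sqrt\theta$, the exponent follows the same curve $1+\nu/2$ at every resonance. The placement law enters only through the position $\rho_m$ and the scale factor $c_m$.

The theorem concerns each fixed resonance as $\theta\to0$. It does not give prefactors, the exact exponential rate between resonances, or the behaviour when $\rho\downarrow1$ together with $\theta$. The last question deserves attention, because the resonances accumulate just above the ergodic threshold, where [1] suggests that real markets operate.
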